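\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorema}{Theorem}
\renewcommand{\thetheorema}{\Alph{theorema}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\Rev}{\text{\normalfont\scshape Rev}}
\newcommand{\SRev}{\text{\normalfont\scshape SRev}}
\newcommand{\BRev}{\text{\normalfont\scshape BRev}}
\newcommand{\MonRev}{\text{\normalfont\scshape MonRev}}
\newcommand{\MonDRev}{\text{\normalfont\scshape MonDRev}}
\newcommand{\AMonRev}{\text{\normalfont\scshape AMonRev}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|_1}

\begin{document}

\title{Sharp Constants for the Revenue of Monotonic Mechanisms}
\author{Claude}
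\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $k$ goods to one additive buyer whose values may be arbitrarily
correlated. Ben Moshe, Hart, and Nisan proved that a \emph{monotonic} mechanism,
one whose payment never falls when the values rise, earns at most $k$ times the
separate revenue and at most $k$ times the bundled revenue. We find the
asymptotically best factors, including their leading constants. As $k\to\infty$,
the worst-case ratio of the monotonic revenue to the separate revenue is
$(4+o(1))\,k/\ln k$. The worst-case ratio to the larger of the separate and
bundled revenues is $(1+o(1))\,k/\ln k$, and so is the worst-case ratio to the
allocation-monotonic revenue. If the bundled revenue is at most $1$ and the
separate revenue is at most $\sigma$, where $\sigma\ge1$ and $k/\sigma\to\infty$,
then the largest possible monotonic revenue is $(1+o(1))\,k/\ln(k/\sigma)$. The
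last three bounds are attained asymptotically by deterministic mechanisms.
\end{abstract}

\tableofcontents

\section{Introduction}\label{s:intro}

A seller who has one good and faces one buyer can do no better than post a price
(Myerson 1981). With several goods and correlated values the situation is very
different. Selling the goods separately, or as one bundle, may yield an
arbitrarily small share of the optimal revenue (Briest, Chawla, Kleinberg, and
Weinberg 2015; Hart and Nisan 2019). Optimal mechanisms may also have to charge
less to a buyer who values every good more (Hart and Reny 2015; see Rubinstein
and Weinberg 2015 for approximate revenue monotonicity with independent goods).

Ben Moshe, Hart, and Nisan (2022), henceforth BHN, linked these two phenomena.
Call a mechanism \emph{monotonic} if the payment is a nondecreasing function of
the buyer's valuation, and let $\MonRev$ be the best revenue of such mechanisms.
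Their main theorem states that, for every valuation $X$ of $k$ goods,
\begin{equation}\label{eq:bhn}
\MonRev(X)\le k\cdot\min\{\SRev(X),\BRev(X)\},
\end{equation}
where $\SRev$ and $\BRev$ are the separate and bundled revenues. The factor $k$
cannot be lowered for $\BRev$ alone. For $\SRev$, their examples reach only a
factor of order $\log k$, and they ask for the correct bound (BHN, Section 8,
Problem 2). Hart and Nisan (2026) have since shown that the monotonic revenue is
attained when the valuation has finite expectation. We know of no published
narrowing of the gap between $\log k$ and $k$.

One of the logarithmic examples of BHN offers any $m$ goods at a price that grows
quickly with $m$. Buyers who want $m$ goods contribute $1/m$ times the separate
revenue, for a total of $1+1/2+\dots+1/k$. A less symmetric mechanism can do
better, because it can serve buyers who want $m$ goods more than once.

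\begin{example}\label{ex:four}
\emph{A ladder of offers.} There are four goods and four offers, listed in
increasing order of price: any one good; one of the goods $1,2$ together with one
of the goods $3,4$; any three goods; all four goods. The gains in value from
moving up one offer, starting from nothing, are
\[
\max_i x_i,\qquad (x_1\vee x_2)\wedge(x_3\vee x_4),\qquad
(x_1\wedge x_2)\vee(x_3\wedge x_4),\qquad \min_i x_i .
\]
Each gain is nondecreasing in $x$, and this makes the mechanism monotonic. The
second offer attracts buyers who want $\{1,3\}$ or $\{2,4\}$, and the third
attracts buyers who want $\{1,2\}$ or $\{3,4\}$. By Proposition \ref{p:scales}
below, the revenue can approach $1+1/2+1/2+1/4$ times the separate revenue, which
exceeds the harmonic sum.
\end{example}

We show that long ladders of this kind are asymptotically optimal among all
monotonic mechanisms. Our first result gives the sharp form of (\ref{eq:bhn}) for
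the separate revenue (Theorem \ref{th:A}):

\begin{quote}
$\bullet$ \textbf{Result A.} \emph{As $k\to\infty$,}
\[
\sup_X\frac{\MonRev(X)}{\SRev(X)}=(4+o(1))\,\frac{k}{\ln k}.
\]
\end{quote}

We next turn to the bundled revenue. The examples in which $\MonRev$ is close to
$k\cdot\BRev$ are those in which separate selling already earns that much (Hart
and Nisan 2017, Example 27). It is therefore natural to ask what can be said when
both simple revenues are bounded (Theorem \ref{th:B}):

\begin{quote}
$\bullet$ \textbf{Result B.} \emph{Let $\sigma\ge1$. Among valuations with
$\BRev(X)\le1$ and $\SRev(X)\le\sigma$, the supremum of $\MonRev(X)$ is}
\[
(1+o(1))\,\frac{k}{\ln(k/\sigma)}\qquad\text{\emph{as} } k/\sigma\to\infty .
\]
\emph{The same holds if only deterministic monotonic mechanisms are allowed.}
\end{quote}

In particular, $\MonRev$ can be of order $k\cdot\BRev$ only if $\SRev$ is of that
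order too.

BHN also study \emph{allocation-monotonic} mechanisms, in which the allocation
itself is nondecreasing. They show that the revenue $\AMonRev$ of this subclass
is at most $O(\log k)\cdot\SRev$, using a theorem of Chawla, Teng, and Tzamos
(2022). They ask where the worst-case ratio of $\MonRev$ to $\AMonRev$ lies
between $\log k$ and $k$ (BHN, Section 8, Problem 3). We obtain (Theorem
\ref{th:C}):

\begin{quote}
$\bullet$ \textbf{Result C.} \emph{As $k\to\infty$, each of}
\[
\sup_X\frac{\MonRev(X)}{\max\{\SRev(X),\BRev(X)\}}
\qquad\text{\emph{and}}\qquad
\sup_X\frac{\MonRev(X)}{\AMonRev(X)}
\]
\emph{equals $(1+o(1))\,k/\ln k$. The same holds if only deterministic monotonic
mechanisms are allowed in the numerators.}
\end{quote}

Thus giving the seller the option to bundle improves the worst-case guarantee of
separate selling by a factor that tends to exactly $4$, and the rest of the
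allocation-monotonic class gives no further asymptotic improvement. Result C also
shows that the $O(\log^2k)$ bound of BHN for symmetric deterministic mechanisms
does not extend to all deterministic monotonic mechanisms.

Several of our tools have precedents. BHN prove (\ref{eq:bhn}) by raising every
valuation to the diagonal. We replace the diagonal with a random ray. The
argument that this ray passes above many valuations combines the choice of a
maximal disjoint family, as in Erd\H{o}s and Rado (1960), with the random-subset
argument of Katz and Trevisan (2000) for locally decodable codes. Placing buyers
at widely separated price scales goes back to Briest et al.\ (2015) and Hart and
Nisan (2019), and our Proposition \ref{p:scales} extends the calculations in
Example 6.2 of BHN. The functions used for Result A are weighted versions of the
``tribes'' functions of Ben-Or and Linial (1985). The deterministic mechanisms
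come from matroids built by truncating overlapping constraints, an idea of Balcan
and Harvey (2018). The additional task here is to arrange such matroids in a
chain that uses almost all of the available rank. Dvir, Gopi, Gu, and Wigderson
(2018) give a related random construction that meets the Katz--Trevisan bound for
structures more general than matroids.

Section \ref{s:prelim} fixes the model. Section \ref{s:upper} states the three
theorems and proves their upper bounds. Section \ref{s:ladder} introduces ladder
mechanisms. These yield the lower bound of Result A in Section \ref{s:four}, and
the lower bounds of Results B and C in Section \ref{s:det}. Section \ref{s:open}
lists open problems, and the appendices contain two technical proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{The Model}

We use the model of BHN. The set of goods is $K=\{1,\dots,k\}$. The buyer is risk
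neutral, has quasilinear utility, and values the goods additively according to a
vector $x\in\R^k_+$. A \emph{random valuation} is a random vector $X$ in
$\R^k_+$, and no independence is assumed. We write $\norm{x}=\sum_ix_i$, and
denote the $i$-th unit vector by $\mathbf e^i$ and the indicator vector of
$A\subseteq K$ by $\one_A$.

A \emph{mechanism} $\mu=(q,s)$ consists of Borel functions $q:\R^k_+\to[0,1]^k$,
the allocation, and $s:\R^k_+\to\R_+$, the payment. The buyer's payoff is
$b(x)=q(x)\cdot x-s(x)$. All mechanisms are required to be individually rational
(IR), meaning $b(x)\ge0$ for all $x$, and incentive compatible (IC), meaning
$b(x)\ge q(y)\cdot x-s(y)$ for all $x,y$. In particular,
$0\le s(x)\le\norm{x}$. The revenue of $\mu$ is $R(\mu;X)=\E[s(X)]$, and
$\Rev(X)$ is its supremum over all mechanisms. For one good, Myerson (1981) gives
\begin{equation}\label{eq:myerson}
\Rev(V)=\sup_{t>0}\;t\cdot\P[V\ge t].
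\end{equation}
The separate and bundled revenues are $\SRev(X)=\sum_i\Rev(X_i)$ and
$\BRev(X)=\Rev(\norm{X})$.

\subsection{Monotonicity}

Vectors are ordered coordinatewise. A mechanism is \emph{monotonic} if $s$ is
nondecreasing, \emph{allocation monotonic} if $q$ is nondecreasing, and
\emph{deterministic} if $q$ takes values in $\{0,1\}^k$. The suprema of the
revenue over monotonic, allocation-monotonic, and deterministic monotonic
mechanisms are denoted by $\MonRev$, $\AMonRev$, and $\MonDRev$. Posted prices
for the single goods, or for the bundle, are allocation monotonic, and so
\begin{equation}\label{eq:chain}
\max\{\SRev(X),\BRev(X)\}\le\AMonRev(X).
\end{equation}
The supremum of a ratio of revenues is always taken over the $k$-good random
valuations for which the denominator is positive and finite.

A function $f$ on $\R^k_+$ is \emph{homogeneous} if $f(tx)=tf(x)$ for all
$t\ge0$, and \emph{nonexpansive} if $f(y)-f(x)\le\norm{y-x}$ whenever $x\le y$.

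\section{Revenue of Monotonic Mechanisms}\label{s:upper}

We now state the results formally.

\begin{theorema}\label{th:A}
As $k\to\infty$,
\[
\sup_X\frac{\MonRev(X)}{\SRev(X)}
=\left(4+O\!\left(\frac{\ln\ln k}{\ln k}\right)\right)\frac{k}{\ln k}.
\]
\end{theorema}

Let $\Phi(k,\sigma)$ be the supremum of $\MonRev(X)$ over all $k$-good random
valuations with $\BRev(X)\le1$ and $\SRev(X)\le\sigma$. Define
$\Phi^{\mathrm D}(k,\sigma)$ in the same way, with $\MonDRev$ in place of
$\MonRev$.

\begin{theorema}\label{th:B}
For every $\varepsilon>0$ there is $\kappa_0$ such that, whenever
$1\le\sigma\le k/\kappa_0$,
\[
(1-\varepsilon)\frac{k}{\ln(k/\sigma)}\le\Phi^{\mathrm D}(k,\sigma)
\le\Phi(k,\sigma)\le(1+\varepsilon)\frac{k}{\ln(k/\sigma)}.
\]
\end{theorema}

\begin{theorema}\label{th:C}
As $k\to\infty$, both
\[
\sup_X\frac{\MonRev(X)}{\max\{\SRev(X),\BRev(X)\}}
\qquad\text{and}\qquad
\sup_X\frac{\MonRev(X)}{\AMonRev(X)}
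\]
equal $(1+o(1))\,k/\ln k$. This remains true with $\MonDRev$ in place of
$\MonRev$.
\end{theorema}

The upper bounds rest on two lemmas. The first is the one-good revenue bound,
applied along a ray.

\begin{lemma}\label{l:ray}
For every mechanism $(q,s)$ and every $z\in\R^k_+$,
\[
\int_0^\infty\frac{s(tz)}{t^2}\,\mathrm dt\le\norm{z}.
\]
\end{lemma}

\begin{proof}
By IC the function $\beta(t):=b(tz)$ is convex, and $\beta'(t)=q(tz)\cdot z$ for
almost every $t$. Hence $\beta(t)/t$ is locally Lipschitz on $(0,\infty)$, with
derivative $s(tz)/t^2$ almost everywhere. Its values lie in $[0,\norm z]$, which
gives the bound.
\end{proof}

The second lemma compares $X$ with a random ray. Fix a number $\kappa$, large
enough that
\[
\lambda:=\ln\kappa\ge2\qquad\text{and}\qquad L:=\lambda-9\ln\lambda>0 .
\]
Fix also a constant $\alpha\ge1/\lambda$ and an unbounded random variable
$\zeta\ge\alpha$ with finite mean, and put $H(z):=-\ln\P[\zeta\ge z]$. We call
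$y\in\R^k_+$ \emph{modest} if
\begin{equation}\label{eq:modest}
\sum_{i}H(y_i)\le L,\qquad |\{i:y_i>\alpha\}|\le\lambda^2,\qquad
\max_iy_i\le\lambda^2 .
\end{equation}

\begin{lemma}\label{l:random}
Let $S,C\in(0,\infty)$. Suppose that $\SRev(X)\le S$, and that
$\P[X/t\text{ is not modest}]\le C/t$ for every $t>0$. Then
\[
\MonRev(X)\le\frac{k}{1-1/\kappa}\left(\E[\zeta]+\frac1\lambda\right)
\left(C+\frac{2\kappa S}{k\lambda^2}\right).
\]
\end{lemma}

\begin{proof}
Call good $i$ \emph{light} if $\Rev(X_i)\le S\lambda^3/k$, and \emph{heavy}
otherwise. At most $k/\lambda^3$ goods are heavy. Let the random vector $Z$ have
$Z_i=\lambda^2$ for the heavy goods, and independent copies of $\zeta$ for the
light goods. Then
\begin{equation}\label{eq:EZ}
\E\norm{Z}\le k\,(\E[\zeta]+1/\lambda).
\end{equation}
Put $C':=C+2\kappa S/(k\lambda^2)$. Let $U\subseteq\R^k_+$ be a Borel set that is
upward closed, i.e., $y\ge x\in U$ implies $y\in U$. We claim that
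\begin{equation}\label{eq:hit}
\P[X\in U]>C'/t\quad\Longrightarrow\quad\P[tZ\in U]\ge1-1/\kappa .
\end{equation}

Fix such a $t$. Let $T(x)$ be the set of light goods $i$ with $x_i>\alpha t$, and
let $n:=\lceil\lambda e^{L}\rceil\le2\kappa/\lambda^8$. We choose points
$x^1,\dots,x^n\in U$, one at a time, so that each $x^j/t$ is modest and the sets
$T(x^j)$ are pairwise disjoint. Empty sets and repeated points are allowed. At
any stage, the union $W$ of the sets chosen so far consists of at most
$n\lambda^2$ light goods. By (\ref{eq:myerson}),
\[
\P[T(X)\cap W\ne\emptyset]\le n\lambda^2\cdot\frac{S\lambda^3/k}{\alpha t}
\le\frac{2\kappa S}{k\lambda^2\,t}.
\]
Since $\P[X\in U]>C'/t$, with positive probability $X$ lies in $U$, the vector
$X/t$ is modest, and $T(X)$ misses $W$. The next point therefore exists.

The inequality $tZ_i\ge x^j_i$ always holds when $i\notin T(x^j)$. For heavy
goods this follows from the last condition in (\ref{eq:modest}), and for light
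goods from $\zeta\ge\alpha$. The events $\{tZ\ge x^j\}$ thus depend on disjoint
sets of coordinates of $Z$, and so are independent. Each has probability at least
$e^{-L}$, by the first condition in (\ref{eq:modest}), and each implies
$tZ\in U$. Hence $\P[tZ\notin U]\le(1-e^{-L})^n\le e^{-\lambda}=1/\kappa$, which
proves (\ref{eq:hit}).

Integrating (\ref{eq:hit}) over $t>C'/\P[X\in U]$ gives
\[
\int_0^\infty\P[tZ\in U]\,\frac{\mathrm dt}{t^2}\ge
\frac{1-1/\kappa}{C'}\,\P[X\in U],
\]
an inequality that is trivial when $\P[X\in U]=0$. If $(q,s)$ is monotonic, then
$U=\{x:s(x)>r\}$ is upward closed for every $r\ge0$. Integrating over $r$, and
using Tonelli's theorem and Lemma \ref{l:ray}, we get
\[
\frac{1-1/\kappa}{C'}\,\E[s(X)]\le
\E\left[\int_0^\infty\frac{s(tZ)}{t^2}\,\mathrm dt\right]\le\E\norm{Z}.
\]
Now apply (\ref{eq:EZ}).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th:A}, \ref{th:B}, and \ref{th:C}]
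For Theorem \ref{th:A}, take $\kappa=k$, $S=\SRev(X)$, $\alpha=1$, and
$\P[\zeta\ge z]=z^{-2}$ for $z\ge1$. Then $\E[\zeta]=2$ and
$H(z)=2\max\{\ln z,0\}$. By (\ref{eq:myerson}),
\[
\E\Big[\sum_iH(X_i/t)\Big]=\sum_i\int_1^\infty\frac2z\,\P[X_i>tz]\,\mathrm dz
\le\frac{2S}{t}.
\]
Also, the expected number of goods with $X_i>t$ is at most $S/t$, and
$\P[\max_iX_i>\lambda^2t]\le S/(\lambda^2t)$. By Markov's inequality we may take
$C=2S/L+2S/\lambda^2$. Lemma \ref{l:random} gives
\[
\MonRev(X)\le\frac{kS}{1-1/k}\left(2+\frac1\lambda\right)
\left(\frac2L+\frac4{\lambda^2}\right)
=\left(4+O\!\left(\frac{\ln\lambda}{\lambda}\right)\right)\frac{kS}{\lambda}.
\]

For Theorem \ref{th:B}, take $\kappa=k/\sigma$, $S=\sigma$, and
$\alpha=1/\lambda$, and let $\zeta-\alpha$ be exponential with mean $1$. Then
$H(z)\le z$, so every $y$ with $\norm y\le L$ is modest (recall that
$L\le\lambda$). Since $\BRev(X)\le1$, we have $\P[\norm X>tL]\le1/(tL)$, and we
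may take $C=1/L$. Lemma \ref{l:random} gives
\[
\MonRev(X)\le\frac{k}{1-1/\kappa}\left(1+\frac2\lambda\right)
\left(\frac1L+\frac2{\lambda^2}\right)
=\left(1+O\!\left(\frac{\ln\lambda}{\lambda}\right)\right)\frac{k}{\lambda}.
\]

For Theorem \ref{th:C}, rescale $X$ so that $\max\{\SRev(X),\BRev(X)\}=1$, apply
the last bound with $\sigma=1$, and use (\ref{eq:chain}).
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The constant $4$ arises as the product of
$\E[\zeta]$ and $\int H(z)z^{-2}\,\mathrm dz$. If $z(p)$ is the upper
$p$-quantile of $\zeta$, these are $\int_0^1z(p)\,\mathrm dp$ and
$\int_0^1\mathrm dp/(p\,z(p))$. By the Cauchy--Schwarz inequality their product
is at least $(\int_0^1p^{-1/2}\,\mathrm dp)^2=4$, with equality for our choice
$z(p)=p^{-1/2}$.

\emph{(b)} We have not optimized the error terms, and the explicit bounds above
improve on (\ref{eq:bhn}) only for large $k$.

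\section{Ladder Mechanisms}\label{s:ladder}

This section turns the idea of Example \ref{ex:four} into a general tool. Let
$Q_0,\dots,Q_J$ be nonempty compact subsets of $[0,1]^k$, and let
\[
N_j(x):=\max_{g\in Q_j}g\cdot x
\]
be the value of the right to choose an allocation from $Q_j$. We define:

\begin{itemize}
\item The sequence $N_0,\dots,N_J$ is a \emph{ladder} if every \emph{step}
$D_j:=N_j-N_{j-1}$ is nondecreasing on $\R^k_+$. The ladder is
\emph{deterministic} if $Q_j\subseteq\{0,1\}^k$ for all $j$.
\end{itemize}

The steps vanish at $0$, and so they are nonnegative. Given prices
$0=P_0\le P_1\le\dots\le P_J$, let $j(x)$ be the largest maximizer of
$N_j(x)-P_j$. The \emph{ladder mechanism} charges $P_{j(x)}$ and allocates the
lexicographically largest maximizer of $g\cdot x$ over $Q_{j(x)}$. The buyer
receives a best entry of a fixed menu that includes a free entry, so IC and IR
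hold. Monotonicity follows from the usual argument on increasing differences
(Topkis 1978).

\begin{lemma}\label{l:ladder}
Every ladder mechanism is monotonic.
\end{lemma}

\begin{proof}
Let $y\ge x$ and $l<j:=j(x)$. Then
$N_j(y)-N_l(y)\ge N_j(x)-N_l(x)\ge P_j-P_l$. Hence $j(y)\ge j$.
\end{proof}

By placing the steps at different scales, the seller can collect the sum of their
revenues, while the benchmark revenues do not accumulate.

\begin{proposition}\label{p:scales}
Let $N_0,\dots,N_J$ be a ladder. For $1\le j\le J$, let $Y^j$ be a random
valuation with finite support, and let $d_j\ge0$ satisfy $D_j(Y^j)\ge d_j$ almost
surely. For every $\varepsilon>0$ there is a random valuation $X$ with finite
support such that:
\begin{description}
\item[(i)] $\MonRev(X)\ge\sum_jd_j$, and $\MonDRev(X)\ge\sum_jd_j$ if the ladder
is deterministic.
\item[(ii)] $\SRev(X)\le\sum_i\max_j\Rev(Y^j_i)+\varepsilon$ and
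$\BRev(X)\le\max_j\BRev(Y^j)+\varepsilon$.
\item[(iii)] $\AMonRev(X)\le\sum_i\max_j\E[Y^j_i]+\varepsilon$.
\end{description}
\end{proposition}

\begin{proof}
Let $M\ge2$ be large. Let $X$ be distributed as $M^jY^j$ with probability
$M^{-j}$, for $1\le j\le J$, and let $X=0$ with the remaining probability. Choose
$\beta$ with $\norm{Y^j}\le\beta$ for all $j$.

(i) Use the prices $P_j:=\max_{1\le l\le j}M^ld_l$. For large $M$ we have
$P_j=M^jd_j$ whenever $d_j>0$. For such $j$, for $x$ in the support of $M^jY^j$,
and for all $l<j$,
\[
N_j(x)-P_j\ge N_{j-1}(x)\ge N_l(x)-P_l .
\]
Thus $j(x)\ge j$, and $x$ pays at least $M^jd_j$. Sum over $j$ and use Lemma
\ref{l:ladder}.

(ii) Let $V$ be $X_i$ or $\norm X$, and let $V^j$ be $Y^j_i$ or $\norm{Y^j}$,
respectively. For $t>0$ put $t_j:=t/M^j$. Then
\[
t\cdot\P[V\ge t]=\sum_jt_j\cdot\P[V^j\ge t_j].
\]
The terms with $t_j>\beta$ vanish. The first remaining term is at most
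$\max_j\Rev(V^j)$, and the later ones add up to at most $\beta/(M-1)$. Now use
(\ref{eq:myerson}).

(iii) Let $(q,s)$ be allocation monotonic. For $0\le j\le J$ put
$\theta_j:=M^{j+1/2}$ and $u_{ij}:=q_i(\theta_j\mathbf e^i)$. Then
$0\le u_{i0}\le\dots\le u_{iJ}\le1$. Let $x=M^jy$, with $y$ in the support of
$Y^j$. IC at $\theta_j\mathbf e^i$ against the report $x$ gives
$\theta_ju_{ij}\ge\theta_jq_i(x)-s(x)$, and so
\[
q_i(x)\le u_{ij}+\beta M^{-1/2}.
\]
The valuation $x':=\theta_{j-1}\one_K$ satisfies $q_i(x')\ge u_{i,j-1}$ by
allocation monotonicity, and $s(x')\le kM^{j-1/2}$ by IR. IC at $x$ against $x'$
gives $s(x)\le(q(x)-q(x'))\cdot x+s(x')$. Therefore
\[
M^{-j}s(x)\le\sum_iy_i\,(u_{ij}-u_{i,j-1})+(\beta^2+k)M^{-1/2}.
\]
Take expectations and sum over $j$. For each $i$ the increments
$u_{ij}-u_{i,j-1}$ are nonnegative and add up to at most $1$, so
\[
\E[s(X)]\le\sum_i\max_j\E[Y^j_i]+J(\beta^2+k)M^{-1/2}.
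\]
The error term does not depend on the mechanism, and tends to $0$ as
$M\to\infty$.
\end{proof}

\section{Tightness Relative to the Separate Revenue}\label{s:four}

Here we prove the lower bound in Theorem \ref{th:A}. The functions $N_j$ of a
ladder must be convex, and their partial derivatives must be at most $1$. We
first show that the convexity requirement costs an arbitrarily small fraction of
the revenue. We then find steps that meet the requirement on the derivatives.

\subsection{Convexification}

The idea is to cut the desired steps into thin slices and cycle through them.
Every partial sum is then so close to a linear function that a small strictly
convex term makes it convex.

\begin{proposition}\label{p:convex}
Let $f_1,\dots,f_n:\R^k_+\to\R_+$ be continuous, nondecreasing, and homogeneous,
where $k\ge2$, and suppose that their sum is nonexpansive. For every $\eta>0$
there are an integer $\nu\ge1$ and a ladder with $\nu(n+1)$ steps such that
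\[
D_j\ge\frac{f_l}{(1+2\eta)\nu}\qquad\text{whenever } 1\le l\le n
\text{ and } j\equiv l\pmod{n+1}.
\]
\end{proposition}

\begin{proof}
The function $f_{n+1}(x):=\norm x-\sum_{l\le n}f_l(x)$ is also continuous,
nondecreasing, and homogeneous. Let $\xi$ be a random vector whose density
$\varphi$ is $C^\infty$ and has compact support in $(0,\eta/k)^k$. For
$1\le l\le n+1$ put
\[
F_l(x):=\E\big[f_l(x+\norm x\,\xi)\big].
\]
Each $F_l$ is continuous, nondecreasing, and homogeneous, and $F_l\ge f_l$. Their
sum is $(1+\eta')\norm x$, where $\eta':=\E\norm\xi\le\eta$. On the simplex
$\Delta:=\{x\ge0:\norm x=1\}$, the function $F_l$ agrees with
$x\mapsto\int_{\R^k_+}f_l(y)\varphi(y-x)\,\mathrm dy$, which is $C^\infty$ on
$\R^k$.

Consider second derivatives at points $x\in\Delta$, in directions $v$ with
$\|v\|_2=1$ and $\sum_iv_i=0$. By compactness, those of the functions $F_l$ have
absolute values adding up to at most some $\Gamma<\infty$. The second derivative
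of the Euclidean norm is $(\|x\|_2^2-(x\cdot v)^2)/\|x\|_2^3$. It is positive,
since $v$ is not parallel to $x$, and so it is at least some $\omega>0$. Choose
$\nu\ge\Gamma/(\eta\omega)$. For $j=u(n+1)+l\le\nu(n+1)$, with integers $u\ge0$
and $0\le l\le n$, define
\[
N_j(x):=\frac1{1+2\eta}\left(\eta\|x\|_2+\frac u\nu(1+\eta')\norm x
+\frac1\nu\sum_{l'=1}^{l}F_{l'}(x)\right).
\]
The differences $N_j-N_{j-1}$ run cyclically through the functions
$F_l/((1+2\eta)\nu)$, so they are nondecreasing and satisfy the stated bound.

It remains to exhibit the sets $Q_j$. By the choice of $\nu$, each $N_j$ is
convex on $\Delta$, and hence, being homogeneous, on $\R^k_+$. It is also
nondecreasing. The last function, $(\eta\|x\|_2+(1+\eta')\norm x)/(1+2\eta)$, is
nonexpansive and exceeds $N_j$ by a nondecreasing function, so $N_j$ is
nonexpansive too. A subgradient $g$ of $N_j$ at an interior point $x$ therefore
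lies in $[0,1]^k$. By homogeneity, $g\cdot x=N_j(x)$ and $g$ belongs to the
compact set
\[
Q_j:=\{g\in[0,1]^k:g\cdot y\le N_j(y)\text{ for all }y\in\R^k_+\}.
\]
Thus $N_j(x)=\max_{g\in Q_j}g\cdot x$ in the interior of $\R^k_+$, and by
continuity on all of $\R^k_+$.
\end{proof}

\subsection{The Construction}

Let $k$ be large, and put
\[
\ell:=\left\lceil\frac{\ln k+7\ln\ln k}{2}\right\rceil,\qquad m:=2\ell-1 .
\]
We may assume that $\ell\ge2$ and $2m^2\le k$. Each buyer in the construction
wants $m$ goods, with values proportional to
\begin{equation}\label{eq:shape}
a_r:=\begin{cases}\ell/(2r),&1\le r\le\ell,\\
(2\ell-r)/(2\ell),&\ell\le r\le m.\end{cases}
\end{equation}
Thus $a_1>\dots>a_m=1/(2\ell)$, and $ra_r\le\ell/2$ for all $r$. Put
$a_{m+1}:=0$. The following estimate is proved in Appendix \ref{a:product}.

\begin{lemma}\label{l:product}
If $p_2,\dots,p_m\ge0$ and $\sum_{r=2}^m(a_r-a_{r+1})p_r\le1$, then
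$\prod_{r=2}^mp_r\le28\,\ell^4e^{-2\ell}$.
\end{lemma}

Given an ordering $\pi$ of the goods, cut it into $\lfloor k/m\rfloor$
consecutive blocks of length $m$, ignoring the remainder. Let $\mathcal W_\pi$ be
the set of ordered $m$-tuples $(i_1,\dots,i_m)$ that are cyclic shifts of these
blocks. A good that lies in a block occupies each position $r$ in exactly one
tuple of $\mathcal W_\pi$. Define
\[
f_\pi(x):=\max\left\{\frac{\norm x}{k},\;
\max_{(i_1,\dots,i_m)\in\mathcal W_\pi}\;\min_{1\le r\le m}\frac{x_{i_r}}{a_r}\right\}.
\]
This function is continuous, nondecreasing, and homogeneous. The point of the
next lemma is that, at any fixed $x$, the second term of the maximum matters only
for a very small fraction of the orderings.

\begin{lemma}\label{l:average}
Let $\bar f$ be the average of $f_\pi$ over all $k!$ orderings, and let
$\gamma:=224\,\ell^6e^{-2\ell}$. Then $\bar f/(1/k+\gamma)$ is nonexpansive.
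\end{lemma}

\begin{proof}
The function $\bar f$ is continuous and piecewise linear. It therefore suffices
to prove $\partial_i\bar f(z)\le1/k+\gamma$ at the interior points $z$ where the
linear forms $\norm z/k$ and $z_{i'}/a_r$ (for $i'\in K$ and $1\le r\le m$) all
take distinct values. Fix such a $z$ and a good $i$. By homogeneity, assume that
$\norm z=k$.

Near $z$, each $f_\pi$ coincides with one of these linear forms. Hence
$\partial_if_\pi(z)\le1/k$ unless the form is $z_i/a_r$ for some $r$. In that
case $\partial_if_\pi(z)=1/a_r\le2\ell$, and the following event $E_r$ occurs:
$\mathcal W_\pi$ contains a tuple with $i_r=i$ and $z_{i_{r'}}\ge a_{r'}$ for all
$r'$. For a uniformly random $\pi$ we thus have
\begin{equation}\label{eq:partial}
\partial_i\bar f(z)\le\frac1k+2\ell\sum_{r=1}^m\P[E_r].
\end{equation}

Let $p_r$ be the fraction of goods $i'$ with $z_{i'}\ge a_r$. Then
$p_1\le\dots\le p_m$. For each good $i'$, the sum of $a_r-a_{r+1}$ over those $r$
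with $a_r\le z_{i'}$ is at most $z_{i'}$. Averaging over $i'$ gives
$\sum_r(a_r-a_{r+1})p_r\le1$.

Conditionally on $i$ lying in a block, the other entries of the unique tuple with
$i_r=i$ form a uniformly random ordered sample, without replacement, from
$K\setminus\{i\}$. There are at least $(k-m)^{m-1}$ such samples, and at most
$\prod_{r'\ne r}(kp_{r'})$ of them lead to $E_r$. Using $2m^2\le k$, then
$p_1\le p_r$, and then Lemma \ref{l:product}, we obtain
\[
\P[E_r]\le\left(\frac{k}{k-m}\right)^{m-1}\prod_{r'\ne r}p_{r'}
\le2\prod_{r'=2}^mp_{r'}\le56\,\ell^4e^{-2\ell}.
\]
Substitute this in (\ref{eq:partial}), and use $m\le2\ell$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:A}]
Fix $\eta>0$. By Lemma \ref{l:average}, Proposition \ref{p:convex} applies to the
$k!$ functions $f_\pi/(k!\,(1/k+\gamma))$. It yields a ladder in which each $\pi$
has $\nu$ steps of its own that satisfy $D_j\ge d\,f_\pi$, where
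\[
d:=\frac{1}{(1+2\eta)\,\nu\,k!\,(1/k+\gamma)}.
\]
For such a step put $d_j:=d$ and $Y^j:=\sum_ra_r\mathbf e^{i_r}$, where
$(i_1,\dots,i_m)$ is uniformly distributed on $\mathcal W_\pi$. Then
$f_\pi(Y^j)\ge1$, and so $D_j(Y^j)\ge d_j$. For the other steps put $d_j:=0$ and
$Y^j:=0$.

Since $|\mathcal W_\pi|\ge k-m$, we have $\P[Y^j_i\ge a_r]\le r/(k-m)$, and hence
\[
\Rev(Y^j_i)\le\max_r\frac{ra_r}{k-m}\le\frac{\ell}{2(k-m)}.
\]
Proposition \ref{p:scales} now gives $X$ with
\[
\MonRev(X)\ge\frac{k}{(1+2\eta)(1+k\gamma)}\qquad\text{and}\qquad
\SRev(X)\le\frac{k\ell}{2(k-m)}+\varepsilon .
\]
Letting $\eta,\varepsilon\to0$, we conclude that
\[
\sup_X\frac{\MonRev(X)}{\SRev(X)}\ge\frac{2(k-m)}{\ell\,(1+k\gamma)}.
\]
Finally, $\ell=\frac12\ln k+O(\ln\ln k)$, and $e^{-2\ell}\le1/(k\ln^7k)$ gives
$k\gamma=O(1/\ln k)$.
\end{proof}

\section{Revenue of Deterministic Monotonic Mechanisms}\label{s:det}

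The mechanisms of Section \ref{s:four} use lotteries. In this section we
construct deterministic ones that give the lower bounds in Theorems \ref{th:B}
and \ref{th:C}.

\begin{proposition}\label{p:det}
For every $\varepsilon>0$ there is $\kappa_0$ such that, whenever
$\kappa_0\le\kappa\le k$, there is a $k$-good random valuation $X$ with finite
support satisfying
\[
\MonDRev(X)\ge(1-\varepsilon)\frac{k}{\ln\kappa},\qquad\BRev(X)\le1,\qquad
\AMonRev(X)\le\frac k\kappa .
\]
\end{proposition}

By (\ref{eq:chain}), this $X$ also has $\SRev(X)\le k/\kappa$. The choice
$\kappa=k/\sigma$ therefore completes the proof of Theorem \ref{th:B}, and the
choice $\kappa=k$ completes the proof of Theorem \ref{th:C}.

\subsection{Ladders of Matroids}

We use two standard facts. First, an integer-valued set function $r$ on $K$ is
the rank function of a matroid if $r(\emptyset)=0$, its increments
$r(A\cup\{i\})-r(A)$ lie in $\{0,1\}$, and it is submodular (see Oxley 2011).
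Second, by the greedy algorithm (Edmonds 1971), for such an $r$ and every
$x\in\R^k_+$,
\begin{equation}\label{eq:greedy}
\max\{\one_I\cdot x:I\text{ is independent}\}
=\int_0^\infty r(\{i:x_i>t\})\,\mathrm dt .
\end{equation}
Consequently, if $r_0,\dots,r_J$ are matroid rank functions and each
$r_j-r_{j-1}$ is a nondecreasing set function, then the corresponding functions
(\ref{eq:greedy}) form a deterministic ladder. Its steps satisfy
\begin{equation}\label{eq:step}
D_j(\one_B)=r_j(B)-r_{j-1}(B)\qquad\text{for all }B\subseteq K.
\end{equation}

Our matroids are described by a discount $c$ and a cap $R$. Fix an integer
$h\ge1$.

\begin{itemize}
\item A pair $(c,R)$ is \emph{admissible} if $R\ge0$ is an integer,
$c:2^K\to\mathbb Z$ is nondecreasing and supermodular with $c(\emptyset)=0$, and
$c(T)\le h$ whenever $|T|\le R+2h$. For such a pair, put
\[
\rho(A):=\min\Big(\{R\}\cup\{\,|T|-c(T):A\subseteq T\subseteq K,\ |T|\le R+2h\,\}\Big).
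\]
\item An admissible pair $(c',R')$ \emph{follows} $(c,R)$ if $R'\ge R$, the
function $c-c'$ is nondecreasing, and $c(T)-c'(T)\le R'-R$ whenever
$|T|\le R+2h$.
\end{itemize}

\begin{lemma}\label{l:matroid}
Let $(c,R)$ and $(c',R')$ be admissible, with associated functions $\rho$ and
$\rho'$.
\begin{description}
\item[(i)] The function $\rho-\rho(\emptyset)$ is the rank function of a matroid,
and $-h\le\rho(\emptyset)\le0$.
\item[(ii)] If $(c',R')$ follows $(c,R)$, then $\rho'-\rho$ is nondecreasing and
$\rho'(\emptyset)\ge\rho(\emptyset)$.
\item[(iii)] If, in addition, $R'=R+1$ and $c(B)-c'(B)\ge1$, then
$\rho'(B)\ge\rho(B)+1$.
\end{description}
\end{lemma}

The proof is in Appendix \ref{a:matroid}.

\subsection{The Construction}

The ladder will have almost $k$ steps, each serving a family of disjoint blocks
of goods. When the cap is near $pk$, the blocks have size about
$\ln\kappa/\ln(1/p)$, and a step earns the reciprocal of this size. The constant
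$1$ in the result comes from $\int_0^1\ln(1/p)\,\mathrm dp=1$.

\begin{proof}[Proof of Proposition \ref{p:det}]
Fix an integer $G\ge3$, and let $\kappa\le k$ be large in terms of $G$. Put
$w:=\lfloor k/G\rfloor$ and $h:=\lfloor w/G\rfloor$, so that $h\ge k/(2G^2)$ and
$w-2h\ge1$. For $1\le u\le G-1$ put
\[
m_u:=\left\lceil\frac{\ln\kappa}{\ln(G/u)}\right\rceil,\qquad
n_u:=\left\lfloor\frac{\kappa}{m_u}\right\rfloor .
\]
Then $m_1\le\dots\le m_{G-1}\le G\ln\kappa+1<\kappa$ and $n_um_u\le k$. The proof
has three parts.

\medskip\noindent\textbf{(i) The blocks.} \emph{There are families
$\mathcal F_{u,v}$, for $1\le u\le G-1$ and $1\le v\le w-2h$, each consisting of
$n_u$ disjoint blocks of $m_u$ goods, with the following property. If
$t_{u,v}(T)$ denotes the number of blocks of $\mathcal F_{u,v}$ contained in $T$,
then for every $u$,}
\begin{equation}\label{eq:sparse}
\sum_{u'\ge u}\sum_vt_{u',v}(T)\le h\qquad\text{\emph{whenever} }|T|\le uw .
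\end{equation}

Obtain the families from independent uniformly random orderings of $K$, by taking
the first $n_u$ consecutive blocks of length $m_u$. Fix $u$ and $T$ with
$|T|\le uw$. In one ordering, any $t$ specified positions all receive goods of
$T$ with probability at most $(|T|/k)^t$. For $u'\ge u$ we have
$(|T|/k)^{m_{u'}}\le(u'/G)^{m_{u'}}\le1/\kappa$. Hence any $h$ specified blocks
from the families with $u'\ge u$ all lie in $T$ with probability at most
$\kappa^{-h}$. There are at most $k$ families, and so at most $k\kappa/m_1$
blocks. The probability that (\ref{eq:sparse}) fails for this $u$ and $T$ is thus
at most
\[
\frac{(k/m_1)^h}{h!}\le\left(\frac{ek}{m_1h}\right)^h
\le\left(\frac{2eG^2}{m_1}\right)^h\le4^{-k}.
\]
The last inequality holds for large $\kappa$, because $m_1\to\infty$ and
$h\ge k/(2G^2)$. There are fewer than $G2^k<4^k$ choices of $(u,T)$, so suitable
families exist.

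\medskip\noindent\textbf{(ii) The ladder.} For $1\le u\le G-1$ and
$0\le v\le w-2h$, put $R_{u,v}:=(u-1)w+v$ and
\[
c_{u,v}:=\sum_{v'\le v}\max\{t_{u,v'}-1,0\}+\sum_{v'>v}t_{u,v'}
+\sum_{u'>u}\sum_{v'}t_{u',v'} ,
\]
where $v'$ ranges over $1,\dots,w-2h$. Let $t$ be one of the counting functions.
Adding a good $i\notin T$ to $T$ raises $t$ by $1$ exactly when $i$ completes a
block. It raises $\max\{t-1,0\}$ by $1$ exactly when $i$ completes a block and
$T$ already contains one. Both conditions persist when $T$ grows, so both
functions are nondecreasing and supermodular. Since $R_{u,v}+2h\le uw$, it
follows from (\ref{eq:sparse}) that every pair $(c_{u,v},R_{u,v})$ is admissible.

List these pairs in the lexicographic order of $(u,v)$. Each one follows its
predecessor:
\begin{itemize}
\item From $(u,v-1)$ to $(u,v)$, the cap rises by $1$, and the discount falls by
the nondecreasing function $\min\{t_{u,v},1\}$. We call this a \emph{unit step}.
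\item From $(u,w-2h)$ to $(u+1,0)$, the cap rises by $2h$, and the discount falls
by $\sum_v\max\{t_{u,v}-1,0\}$. This function is nondecreasing, and is at most
$h$ on sets of size at most $uw$, by (\ref{eq:sparse}).
\end{itemize}
Let $\rho_0,\dots,\rho_J$ be the associated functions, and put
$r_j:=\rho_j-\rho_j(\emptyset)$. By Lemma \ref{l:matroid} (i)--(ii) and
(\ref{eq:greedy}), the $r_j$ define a deterministic ladder.

The integers $\rho_j(\emptyset)$ are nondecreasing in $j$ and lie in $[-h,0]$.
Therefore all but at most $h$ of the unit steps have
$\rho_j(\emptyset)=\rho_{j-1}(\emptyset)$. Call these unit steps \emph{good}. If
step $j$ is good and leads to $(u,v)$, then Lemma \ref{l:matroid} (iii) and
(\ref{eq:step}) give
\[
D_j(\one_B)\ge1\qquad\text{for every }B\in\mathcal F_{u,v}.
\]

\noindent\textbf{(iii) The revenues.} For a good step $j$ leading to $(u,v)$, put
$d_j:=1/m_u$ and $Y^j:=\one_B/m_u$, where $B$ is uniformly distributed on
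$\mathcal F_{u,v}$. For all other steps put $d_j:=0$ and $Y^j:=0$. Then
$D_j(Y^j)\ge d_j$ and $\norm{Y^j}\le1$. Since the blocks of a family are
disjoint,
\[
\E[Y^j_i]\le\max_u\frac1{n_um_u}\le\frac1{\kappa-G\ln\kappa-1}.
\]
Below, $o(1)$ denotes a quantity that tends to $0$ as $\kappa\to\infty$ with $G$
fixed, uniformly in $k\ge\kappa$. Proposition \ref{p:scales} gives $X$ with
$\BRev(X)\le1+o(1)$, with $\AMonRev(X)\le(1+o(1))\,k/\kappa$, and with
\begin{align*}
\MonDRev(X)&\ge(w-2h)\sum_{u=1}^{G-1}\frac1{m_u}-\frac h{m_1}\\
&=\frac{k}{\ln\kappa}\left[\left(1-\frac2G\right)\frac1G\sum_{u=1}^{G-1}\ln\frac Gu
-\frac{\ln G}{G^2}+o(1)\right].
\end{align*}
As $G\to\infty$, the expression in brackets, without the $o(1)$, tends to
$\int_0^1\ln(1/p)\,\mathrm dp=1$. Choose $G$ so that it exceeds
$1-\varepsilon/2$. For all large $\kappa$, multiplying $X$ by a suitable factor
$1-o(1)$ then gives the three required inequalities.
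\end{proof}

\section{Open Problems}\label{s:open}

The following questions are not settled by our results.

\begin{enumerate}
\item What is the leading constant for $\MonDRev$ relative to $\SRev$? By
Theorems \ref{th:A} and \ref{th:C}, the worst-case ratio lies between
$(1-o(1))\,k/\ln k$ and $(4+o(1))\,k/\ln k$.

\item How does $\Phi(k,\sigma)$ behave for fixed $0<\sigma<1$? Our theorems and
rescaling place it between $(\sigma-o(1))\,k/\ln k$ and
$(\min\{4\sigma,1\}+o(1))\,k/\ln k$.

\item How large can $\MonRev/\MonDRev$ be (BHN, Section 8, Problem 5)? Theorem
\ref{th:C} lowers the upper bound from $k$ to $(1+o(1))\,k/\ln k$, but we have no
lower bound that grows with $k$.
\end{enumerate}

\appendix
\section{Appendices}

\subsection{Appendix: The Product Estimate}\label{a:product}

\begin{proof}[Proof of Lemma \ref{l:product}]
Put $g_r:=a_r-a_{r+1}$. By (\ref{eq:shape}), $1/g_r=(2/\ell)\,r(r+1)$ for
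$r<\ell$, and $1/g_r=(2/\ell)\,\ell^2$ for the $\ell$ indices $\ell\le r\le m$.
The inequality of arithmetic and geometric means, applied to the $2\ell-2$
numbers $g_2p_2,\dots,g_mp_m$, gives
\[
\prod_{r=2}^mp_r\le(2\ell-2)^{-(2\ell-2)}\prod_{r=2}^m\frac1{g_r}
=\frac{\ell^{2\ell}}{(\ell(\ell-1))^{2\ell-2}}\cdot\frac{(\ell!)^2}{2\ell},
\]
where we used $\prod_{r=2}^{\ell-1}r(r+1)=(\ell!)^2/(2\ell)$. Now
$\ell!\le\ell^{\ell+1/2}e^{1-\ell}$ and
$(\ell-1)^{\ell-1}\ge\ell^{\ell-1}/e$. The right-hand side is therefore at most
\[
\frac{\ell^{2\ell}}{e^{-2}\ell^{4\ell-4}}\cdot\frac{e^2\ell^{2\ell}e^{-2\ell}}{2}
=\frac{e^4}{2}\,\ell^4e^{-2\ell}\le28\,\ell^4e^{-2\ell}.\qedhere
\]
\end{proof}

\subsection{Appendix: The Matroids}\label{a:matroid}

\begin{proof}[Proof of Lemma \ref{l:matroid}]
Write $\delta(T):=|T|-c(T)$ and $\delta'(T):=|T|-c'(T)$. If $\rho(A)<R$, then
there is $T\supseteq A$ with
\begin{equation}\label{eq:witness}
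\delta(T)=\rho(A)\qquad\text{and}\qquad|T|<R+h,
\end{equation}
because a minimizing set has $c(T)\le h$. We call such a $T$ a \emph{witness} for
$\rho(A)$. The same applies to $\rho'$, with $\delta'$ and $R'$.

The function $\rho$ is clearly nondecreasing. Its increments are at most $1$.
This is trivial if $\rho(A)=R$. Otherwise take a witness $T$, and note that
$|T\cup\{i\}|\le R+h$ and $\delta(T\cup\{i\})\le\delta(T)+1$. Furthermore,
$-h\le\rho(\emptyset)\le\delta(\emptyset)=0$.

Suppose now that $(c',R')$ follows $(c,R)$. We claim that, for $A\subseteq A'$
and $i\notin A'$,
\begin{equation}\label{eq:key}
\rho(A'\cup\{i\})-\rho(A')\le\rho'(A\cup\{i\})-\rho'(A).
\end{equation}
Both sides lie in $\{0,1\}$. We may thus assume that
$\rho'(A\cup\{i\})=\rho'(A)$ and $\rho(A')<R$, and must show that the left-hand
side is $0$. Let $T$ be a witness for $\rho(A')$. Then
\[
\rho'(A)\le\delta'(T)=\delta(T)+c(T)-c'(T)<R+(R'-R)=R'.
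\]
So $\rho'(A\cup\{i\})<R'$, and it has a witness $T'$. Since
$T\cap T'\supseteq A$, we have $\delta'(T')=\rho'(A)\le\delta'(T\cap T')$, that
is,
\[
|T'\setminus T|\le c'(T')-c'(T\cap T').
\]
The right-hand side is at most $h$, and so $|T\cup T'|<R+2h$. Because $c'$ is
supermodular and $c-c'$ is nondecreasing, we also have
\[
c'(T')-c'(T\cap T')\le c'(T\cup T')-c'(T)\le c(T\cup T')-c(T).
\]
The last two displays give $\delta(T\cup T')\le\delta(T)$. As $T\cup T'$ contains
$A'\cup\{i\}$, we get $\rho(A'\cup\{i\})\le\rho(A')$, which proves
(\ref{eq:key}).

(i) Every admissible pair follows itself, and then (\ref{eq:key}) says that
$\rho$ is submodular. The other properties were shown above.

(ii) Taking $A'=A$ in (\ref{eq:key}) shows that $\rho'-\rho$ is nondecreasing.
Since $\delta'(\emptyset)=0\le R'$, the value $\rho'(\emptyset)$ equals
$\delta'(T)$ for some $T$ with $|T|\le R'+2h$ and $\delta'(T)\le0$. This set has
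$|T|\le c'(T)\le h$. As $c\ge c'$, we get
$\rho(\emptyset)\le\delta(T)\le\delta'(T)=\rho'(\emptyset)$.

(iii) If $\rho'(B)=R'=R+1$, the inequality holds because $\rho(B)\le R$.
Otherwise let $T$ be a witness for $\rho'(B)$. Then $|T|\le R+h$ by
(\ref{eq:witness}), and $c(T)-c'(T)\ge c(B)-c'(B)\ge1$. Hence
$\rho(B)\le\delta(T)\le\delta'(T)-1=\rho'(B)-1$.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin 1.8em\itemindent -1.8em\itemsep 2pt}

\item Balcan, M.-F. and N. J. A. Harvey (2018), ``Submodular Functions:
Learnability, Structure, and Optimization,'' \emph{SIAM Journal on Computing} 47;
arXiv:1008.2159.

\item Ben Moshe, R., S. Hart, and N. Nisan (2022), ``Monotonic Mechanisms for
Selling Multiple Goods,'' arXiv:2210.17150.

\item Ben-Or, M. and N. Linial (1985), ``Collective Coin Flipping, Robust Voting
Schemes and Minima of Banzhaf Values,'' \emph{FOCS 1985}, 408--416.

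\item Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015), ``Pricing
Lotteries,'' \emph{Journal of Economic Theory} 156, 144--174.

\item Chawla, S., Y. Teng, and C. Tzamos (2022), ``Buy-Many Mechanisms Are Not
Much Better Than Item Pricing,'' \emph{Games and Economic Behavior} 134,
104--116.

\item Dvir, Z., S. Gopi, Y. Gu, and A. Wigderson (2018), ``Spanoids---An
Abstraction of Spanning Structures, and a Barrier for LCCs,'' arXiv:1809.10372.

\item Edmonds, J. (1971), ``Matroids and the Greedy Algorithm,''
\emph{Mathematical Programming} 1, 127--136.

\item Erd\H{o}s, P. and R. Rado (1960), ``Intersection Theorems for Systems of
Sets,'' \emph{Journal of the London Mathematical Society} 35, 85--90.

\item Hart, S. and N. Nisan (2017), ``Approximate Revenue Maximization with
Multiple Items,'' \emph{Journal of Economic Theory} 172, 313--347.

\item Hart, S. and N. Nisan (2019), ``Selling Multiple Correlated Goods: Revenue
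Maximization and Menu-Size Complexity,'' \emph{Journal of Economic Theory} 183,
991--1029.

\item Hart, S. and N. Nisan (2026), ``Existence of Optimal Mechanisms for Selling
Multiple Goods: An Elementary Proof,'' arXiv:2601.01607.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods:
Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10,
893--922.

\item Katz, J. and L. Trevisan (2000), ``On the Efficiency of Local Decoding
Procedures for Error-Correcting Codes,'' \emph{STOC 2000}, 80--86.

\item Myerson, R. B. (1981), ``Optimal Auction Design,'' \emph{Mathematics of
Operations Research} 6, 58--73.

\item Oxley, J. (2011), \emph{Matroid Theory}, second edition, Oxford University
Press.

\item Rubinstein, A. and S. M. Weinberg (2015), ``Simple Mechanisms for a
Subadditive Buyer and Applications to Revenue Monotonicity,'' arXiv:1501.07637.

\item Topkis, D. M. (1978), ``Minimizing a Submodular Function on a Lattice,''
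\emph{Operations Research} 26, 305--321.

\end{list}

\end{document}
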